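\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{I_d}
\newcommand{\etaVec}{\boldsymbol\eta}
\newcommand{\Jmat}{\mathbf J}
\newcommand{\Rmat}{\mathbf R}
\newcommand{\T}{\mathsf T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wt}[1]{\langle #1\rangle}

\begin{document}

\title{Conditional Fisher-Information Central Limit Theorems without Log-Concavity: A Single-Letter Criterion and Convergence Rates}
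\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Fisher information of a normalized sum of random vectors given the states of its summands. The dimension is fixed and the averaged conditional covariance is finite and positive definite. The conditional laws need not be log-concave or even absolutely continuous. For i.i.d.\ summand--state pairs, three conditions are equivalent: the averaged conditional Fisher information tends to its Gaussian value; it is finite for one sample size; and the mean squared modulus of the conditional characteristic function of one summand decays polynomially. Under these conditions the deficit is at most a constant times a truncated moment of one summand. This is its exact order when the conditional laws have log-concave densities and nonconstant covariance. If the centered summands have a finite fourth moment, we also identify the $1/n$ coefficient of the averaged Fisher matrix. For stationary ergodic states and conditionally independent summands, the finite-level criterion remains valid, and the Fisher matrix converges almost surely as soon as it is finite with positive probability at one level. The proofs rest on a Lindeberg-type bound in relative Fisher information for independent summands, a fixed number of whose disjoint subsums have bounded Fisher information.
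\end{abstract}

\section{Introduction}

Among random vectors in $\R^d$ with identity covariance, the standard Gaussian has the least Fisher information $I$, namely $d$. The excess over $d$ controls relative entropy and total variation, so it is a demanding measure of error in the central limit theorem. For i.i.d.\ real summands of finite variance, Johnson and Barron \cite{JB} proved that this excess tends to zero if it is ever finite. Bobkov, Chistyakov, and G\"otze \cite[Theorems 1.1 and 1.3]{BCG} showed that this happens exactly when the characteristic function decays polynomially, and expanded the excess in powers of $1/n$ under moment assumptions.

In the conditional problem, each summand $\xi_i\in\R^d$ comes with an observed state $\eta_i$. Suppose first that the pairs $(\xi_i,\eta_i)$ are independent copies of $(\xi,\eta)$ and that $\Sigma=\E\Cov(\xi\mid\eta)$ is finite and positive definite. With $\etaVec_n=(\eta_1,\ldots,\eta_n)$, put
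\begin{equation}\label{eq:setup}
 X_i=\Sigma^{-1/2}\bigl(\xi_i-\E[\xi_i\mid\eta_i]\bigr),\qquad
 W_n=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad
 \mathcal I_n=\E I(W_n\mid\etaVec_n).
\end{equation}
Entropic limit theorems for this model are due to Ma et al.\ \cite{Ma} and Ye et al.\ \cite{YYYW}. The closest earlier work, and our starting point, is that of Ye and Yao \cite[Theorem III.1]{YY}. Assuming that $\xi$ has a log-concave density given $\eta$, they proved that $\mathcal I_n\to d$ if and only if some $\mathcal I_n$ is finite. Their argument uses log-concavity to control second-order Fisher information along the heat flow, and it gives no rate.

We remove both log-concavity and absolute continuity, express the criterion through a single pair $(\xi,\eta)$, and give a rate with no further moment assumption. Theorem~\ref{thm:main} shows that finiteness at one level is equivalent to
\[
 \E\bigl|\E[e^{it\cdot\xi}\mid\eta]\bigr|^2=O(\|t\|^{-\varepsilon})
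 \quad\text{for some }\varepsilon>0,
\]
and that it implies
\[
 \mathcal I_n-d=O(\beta_n),\qquad
 \beta_n=\E\min\Bigl\{\|X_1\|^2,\frac{\|X_1\|^4}{n}\Bigr\}\longrightarrow0 .
\]
In the log-concave setting of \cite{YY}, $\beta_n$ is then the exact order of $\mathcal I_n-d$ whenever $\Cov(\xi\mid\eta)$ is not constant. Without log-concavity, if the criterion holds and $\E\|X_1\|^4<\infty$, we obtain
\[
 n(\mathcal I_n-d)\longrightarrow
 \E\|\Cov(X_1\mid\eta_1)-\Id\|^2+\tfrac12\|\E X_1^{\otimes3}\|^2 ,
\]
with Hilbert--Schmidt norms. For $d=1$, the second term is the skewness coefficient of \cite{BCG}. The first term comes from the states.

We also allow the states to form a stationary ergodic sequence, with summands that are independent given the states. The finite-level criterion persists, and a weaker condition characterizes convergence along almost every state sequence. The single-letter criterion does not extend to this generality (Example~\ref{ex:markov}).

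Earlier quantitative results in Fisher information concern sums without side information. For i.i.d.\ vectors satisfying a Poincar\'e inequality, Deng, Wang, and Xu \cite{DWX} and Maitre \cite{Maitre} obtained bounds of order $1/n$, the latter with no dimensional factor. Our constants depend on $d$, but no spectral gap is needed. Bounds for non-identically distributed summands were given by Nourdin, Peccati, and Swan \cite{NPS}, for Gaussian-smoothed sums with Stein kernels, and by Dung \cite{Dung}, for scalar sums under different hypotheses. Our main tool, Theorem~\ref{thm:array}, is a multivariate Fisher-information counterpart of the entropic Berry--Esseen bound of \cite{BCG2} and of the total-variation Lindeberg bound of \cite{DT}.

The proof adapts three classical devices. A convolution gains a derivative from each factor with finite Fisher information, as in \cite{LT,BCG}. The leave-one-out expansion of Stein's method, as in \cite{Barbour}, then shows that the density $p$ of the sum nearly solves $\nabla p+xp=p\nabla P$ for a small cubic polynomial $P$. Finally, we apply Glaeser's inequality \cite{Glaeser} to $pe^{\|x\|^2/2-P}$. This bounds the squared residual divided by $p$ \emph{linearly} in terms of the residual and its gradient, so no lower bound on the tails of $p$ is needed.

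Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the results. The conditional theorems are proved in Section~\ref{sec:proofs} and applied to additive-noise channels in Section~\ref{sec:channels}. The appendices contain the analytic estimates and the proof of Theorem~\ref{thm:array}.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Basic notation}

The dimension $d\ge1$ is fixed. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix or tensor. The letter $c$ denotes positive constants that may change from line to line. We write $a_n\asymp b_n$ if $c^{-1}b_n\le a_n\le cb_n$ for all large $n$. For a symmetric $3$-tensor $\kappa$ and a matrix $A$, define a vector and a matrix by
\[
 \kappa[A]_i=\sum_{j,k}\kappa_{ijk}A_{jk},\qquad
 M(\kappa)_{ii'}=\sum_{j,k}\kappa_{ijk}\kappa_{i'jk}.
\]
Thus $\tr M(\kappa)=\|\kappa\|^2$. For $w\ge0$, let $\Theta_n(w)=\min\{w,w^2/n\}$. This function increases in $w$, decreases in $n$, and satisfies
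\begin{equation}\label{eq:theta}
 \Theta_n\ge\frac{\Theta_1}n,\qquad
 \Theta_n(w_1+\cdots+w_k)\le k^2\sum_{j=1}^k\Theta_n(w_j).
\end{equation}

\subsection{Information functionals}

If $U$ has a density $p$ with $\sqrt p\in H^1(\R^d)$, its score is $\rho=\nabla p/p$, and
\[
 \Jmat(U)=\int\rho\rho^\T p,\qquad I(U)=\tr\Jmat(U).
\]
Quotients by $p$ are set to zero on $\{p=0\}$. For every other law, including laws without a density, $I(U)=\infty$. The Cauchy--Schwarz inequality and integration by parts give
\begin{equation}\label{eq:tv}
 \|t\|\,|\E e^{it\cdot U}|\le\int\|\nabla p\|\le\sqrt{I(U)}.
\end{equation}
For invertible $A$, we have $\Jmat(AU)=A^{-\T}\Jmat(U)A^{-1}$. For independent $U_0,\ldots,U_k$, monotonicity under convolution and the Blachman--Stam inequality \cite{DCT,Bobkov} give
\begin{equation}\label{eq:stam}
 I(U_0+U_1+\cdots+U_k)\le\frac1{k^2}\sum_{j=1}^kI(U_j).
\end{equation}

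Let $U$ be centered, with covariance $V$ and $I(U)<\infty$. The identity $\E[\rho(U)U^\T]=-\Id$ yields the Cram\'er--Rao inequality $\Jmat(U)\succeq V^{-1}$, as well as
\begin{equation}\label{eq:R}
 \Rmat(U):=\int(\rho+x)(\rho+x)^\T p=\Jmat(U)-2\Id+V .
\end{equation}
The relative Fisher information with respect to $N(0,\Id)$ is $\mathcal J(U)=\tr\Rmat(U)$. Since $w\le1+\Theta_1(w)$,
\begin{equation}\label{eq:crude}
 \mathcal J(U)=I(U)-d+\tr(V-\Id)\le I(U)+\sqrt d\,\Theta_1(\|V-\Id\|).
\end{equation}

\subsection{The conditional model}

Throughout, $(\eta_i)_{i\ge1}$ is a stationary ergodic sequence in a standard Borel space, and $y\mapsto\mu_y$ is a probability kernel into $\R^d$. Given the whole state sequence, the $\xi_i$ are independent with laws $\mu_{\eta_i}$. We write $(\xi,\eta)=(\xi_1,\eta_1)$ and always assume that $\Sigma=\E\Cov(\xi\mid\eta)$ is finite and positive definite. The case of \emph{independent states} is the model of i.i.d.\ pairs in the introduction.

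We use the notation \eqref{eq:setup}. A conditional functional such as $I(W_n\mid\etaVec_n)$ is the functional evaluated at the conditional law. It is a random variable, because Fisher information is lower semicontinuous under weak convergence. Put
\[
 C_i=\Cov(X_i\mid\eta_i),\qquad V_n=\frac1n\sum_{i=1}^nC_i,\qquad
 D_n=V_n-\Id,\qquad \beta_n=\E\Theta_n(\|X_1\|^2).
\]
Then $\E C_i=\Id$, and $\beta_n\to0$ by dominated convergence. We abbreviate $\Jmat(W_n\mid\etaVec_n)$, $\Rmat(W_n\mid\etaVec_n)$, and $\mathcal J(W_n\mid\etaVec_n)$ to $\Jmat_n$, $\Rmat_n$, and $\mathcal J_n$. If $\mathcal I_n<\infty$, then \eqref{eq:R} gives
\begin{equation}\label{eq:meanR}
 \E\Jmat_n-\Id=\E\Rmat_n\succeq0,\qquad \mathcal I_n-d=\E\mathcal J_n .
\end{equation}

\section{Main results}\label{sec:main}

\subsection{The single-letter criterion}

\begin{theorem}[Criterion and rate without log-concavity]\label{thm:main}
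For independent states, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mathcal I_n\to d$.
\item[(ii)] $\mathcal I_m<\infty$ for some $m\ge1$.
\item[(iii)] For some $\varepsilon>0$, $\psi(t):=\E\bigl|\E[e^{it\cdot\xi}\mid\eta]\bigr|^2=O(\|t\|^{-\varepsilon})$ as $\|t\|\to\infty$.
\item[(iv)] There is a constant $c$, depending on the law of $(\xi,\eta)$, such that $0\le\mathcal I_n-d\le c\beta_n$ for all large $n$.
\end{enumerate}
\end{theorem}

By \eqref{eq:meanR}, the bound in (iv) also holds for $\|\E\Jmat_n-\Id\|$. If $\E\|X_1\|^{2+s}<\infty$ with $0\le s<2$, dominated convergence gives $\beta_n=o(n^{-s/2})$.

\subsection{Ergodic states and the first-order term}

\begin{theorem}[Almost-sure and mean criteria]\label{thm:ergodic}
Let the states be stationary and ergodic.
\begin{enumerate}
\item[(a)] $I(W_n\mid\etaVec_n)\to d$ almost surely if and only if
\begin{equation}\label{eq:positive}
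 \P\bigl(I(W_m\mid\etaVec_m)<\infty\bigr)>0\quad\text{for some }m\ge1 .
\end{equation}
In that case, $\Jmat_n\to\Id$ almost surely.
\item[(b)] $\mathcal I_n\to d$ if and only if $\mathcal I_m<\infty$ for some $m$. In that case, $\E\|\Jmat_n-\Id\|\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The $1/n$ coefficient]\label{thm:rate}
Assume $\E\|X_1\|^4<\infty$, and let $\kappa_*=\E X_1^{\otimes3}$.
\begin{enumerate}
\item[(a)] For stationary ergodic states satisfying \eqref{eq:positive},
\[
 n(\Jmat_n-V_n^{-1})\longrightarrow\tfrac12M(\kappa_*)\qquad\text{almost surely}.
\]
\item[(b)] For independent states satisfying the conditions of Theorem~\ref{thm:main},
\[
 n(\E\Jmat_n-\Id)\longrightarrow\Gamma:=\E(C_1-\Id)^2+\tfrac12M(\kappa_*).
\]
\end{enumerate}
\end{theorem}

\begin{example}[Singular conditional laws]
Let $\zeta=\sum_{j\ge1}\epsilon_j3^{-j}$ with independent uniform signs $\epsilon_j$. Let $\xi=\eta\zeta$, where $\eta$ is uniform on $[1,2]$ and independent of $\zeta$, and take independent states. The characteristic function $\varphi(s)=\prod_{j\ge1}\cos(3^{-j}s)$ of $\zeta$ satisfies $|\varphi(3^k\pi)|=|\varphi(\pi)|>0$ for all $k\ge1$. Hence no convolution power of any one $\mu_y$ has a density. However,
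\[
 \int_0^{3^k\pi}\varphi(s)^2\,ds
 \le2^{-k}\int_0^{3^k\pi}\prod_{j=1}^k\bigl(1+\cos(2\cdot3^{-j}s)\bigr)\,ds
 =\pi(3/2)^k .
\]
Thus $\psi(t)=|t|^{-1}\int_{|t|}^{2|t|}\varphi^2=O(|t|^{-\log2/\log3})$. Theorems~\ref{thm:main} and~\ref{thm:rate} give
\[
 n(\mathcal I_n-1)\longrightarrow\frac{\operatorname{Var}(\eta^2)}{(\E\eta^2)^2}=\frac{34}{245}.
\]
\end{example}

\begin{example}[Independence is needed for the single-letter criterion]\label{ex:markov}
Let $\mu_y=N(0,y)$. Let $(\eta_i)$ be the stationary Markov chain that keeps its value with probability $1/2$ and otherwise draws a new value uniformly from $(0,2)$. Then $\psi(t)\le1/(2t^2)$, and $I(W_n\mid\etaVec_n)=n/\sum_{i\le n}\eta_i\to1$ almost surely. Nevertheless, $\mathcal I_n\ge2^{1-n}\E\eta^{-1}=\infty$ for every $n$.
\end{example}

\subsection{The log-concave case}

Under the hypothesis of \cite{YY}, the criterion can be read from the conditional covariance. So can the order of convergence, if that covariance is random.

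\begin{corollary}[Explicit criterion and exact order]\label{cor:lc}
Suppose that $\mu_\eta$ has a log-concave density on $\R^d$ almost surely.
\begin{enumerate}
\item[(a)] For stationary ergodic states, $\Jmat_n\to\Id$ almost surely.
\item[(b)] For independent states, $\mathcal I_n\to d$ if and only if
\begin{equation}\label{eq:negative}
 \sup_{\|u\|=1}\E(u^\T C_1u)^{-\varepsilon}<\infty\quad\text{for some }\varepsilon>0 .
\end{equation}
\item[(c)] For independent states, if \eqref{eq:negative} holds and $\P(C_1\ne\Id)>0$, then
\[
 \mathcal I_n-d\asymp\beta_n\asymp\E\min\Bigl\{\tr C_1,\frac{(\tr C_1)^2}n\Bigr\}.
\]
\end{enumerate}
\end{corollary}

For instance, take independent states, $\mu_y=N(0,y)$, and $\P(\eta>s)=s^{-\alpha}$ for $s\ge1$, where $1<\alpha<2$. Then $\mathcal I_n-1\asymp n^{1-\alpha}$. The bound in Theorem~\ref{thm:main}(iv) therefore cannot be improved in general, even for conditionally Gaussian summands.

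\subsection{A Lindeberg-type bound in Fisher information}

The preceding results follow from an inequality with no conditioning. Put $\ell=(d+6)^2$. We call a family of independent vectors $Y_1,\ldots,Y_n$ \emph{$B$-regular} if there are disjoint sets $A_1,\ldots,A_\ell\subset\{1,\ldots,n\}$ with $I(\sum_{i\in A_j}Y_i)\le B$ for every $j$.

\begin{theorem}[Non-identically distributed summands]\label{thm:array}
For each $B<\infty$ there is $c=c(d,B)>1$ with the following property. Let $Y_1,\ldots,Y_n$ be independent, centered, square-integrable, and $B$-regular. Set
\[
 W=\sum_iY_i,\qquad V=\Cov(W),\qquad
 L_q=\sum_i\E\min\{\|Y_i\|^q,\|Y_i\|^4\}\quad(q=2,4).
\]
\begin{enumerate}
\item[(a)] $\mathcal J(W)\le c\bigl(\Theta_1(\|V-\Id\|)+L_2\bigr)$.
\item[(b)] If $V=\Id$ and $L_4\le1/c$, then, with $\kappa=\sum_i\E Y_i^{\otimes3}$,
\[
 \bigl\|\Jmat(W)-\Id-\tfrac12M(\kappa)\bigr\|\le\frac{cL_4}{\sqrt{\log(1/L_4)}} .
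\]
\end{enumerate}
\end{theorem}

This theorem is proved in Appendix~\ref{app:array}.

\section{Proofs of the conditional limit theorems}\label{sec:proofs}

\subsection{Regularity from smooth blocks}

Fix $m\ge1$. For $i\ge0$, let $F_i$ be the Fisher information of $X_{i+1}+\cdots+X_{i+m}$ given the states. It is a fixed function of $(\eta_{i+1},\ldots,\eta_{i+m})$, so $(F_i)$ is stationary and ergodic. Also, $F_0=I(W_m\mid\etaVec_m)/m$. Given $A<\infty$, call the block $\{i+1,\ldots,i+m\}$ \emph{good} if $F_i\le A$.

\begin{lemma}\label{lem:blocks}
Fix the states. If $\{1,\ldots,n\}$ contains at least $\theta n\ge\ell$ disjoint good blocks, then $(X_i/\sqrt n)_{i\le n}$ is $B$-regular under the conditional law, with $B=2\ell A/\theta$.
\end{lemma}

\begin{proof}
Form $\ell$ disjoint groups of $k=\lfloor\theta n/\ell\rfloor\ge\theta n/(2\ell)$ good blocks each. By \eqref{eq:stam} and scaling, the sum of the $X_i/\sqrt n$ over one group has Fisher information at most $nA/k\le B$.
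\end{proof}

For this conditional family, the quantity $L_2$ of Theorem~\ref{thm:array} equals
\[
 L_{2,n}=\frac1n\sum_{i=1}^n\E[\Theta_n(\|X_i\|^2)\mid\eta_i],
 \qquad\text{so that}\quad\E L_{2,n}=\beta_n .
\]

\subsection{Proof of Theorem~\ref{thm:ergodic}}

Necessity is clear in both parts.

For (a), choose $m$ and $A$ with $b=\P(F_0\le A)>0$. By the ergodic theorem, almost surely, for all large $n$ at least $bn/2$ indices $0\le i\le n-m$ satisfy $F_i\le A$. Some residue class modulo $m$ contains at least $bn/(2m)$ of them, and the corresponding blocks are disjoint. By Lemma~\ref{lem:blocks}, there is a constant $B$ such that, almost surely, the conditional family is $B$-regular for all large $n$.

The ergodic theorem also gives $D_n\to0$ almost surely. Since $\Theta_n\le\Theta_j$ for $n\ge j$, it gives $\limsup_nL_{2,n}\le\beta_j$ for every $j$, and hence $L_{2,n}\to0$ almost surely. Theorem~\ref{thm:array}(a) now shows that $\tr\Rmat_n\to0$. As $\Rmat_n\succeq0$, we conclude that $\Jmat_n=\Id-D_n+\Rmat_n\to\Id$.

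For (b), suppose $\mathcal I_m<\infty$, so that $\E F_0<\infty$. For $n\ge m$ and $N=\lfloor n/m\rfloor\ge n/(2m)$, inequality \eqref{eq:stam} gives
\begin{equation}\label{eq:UI}
 \|\Jmat_n\|\le\tr\Jmat_n\le\frac{2m}{N}\sum_{j=0}^{N-1}F_{jm}.
\end{equation}
Averages of identically distributed integrable variables are uniformly integrable. The convergence in (a) therefore holds in $L^1$ as well. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We need a bound for Fisher information in terms of the characteristic function. Bounds of this kind are developed in \cite{BCG,Bobkov}. Appendix~\ref{app:analytic} gives a short proof of the following form, which is easy to average over the states.

\begin{lemma}\label{lem:fourier}
Let $s=(d+2)^2$. Every random vector $U$ in $\R^d$ with characteristic function $\varphi$ satisfies
\[
 I(U)\le c(d)\Bigl(1+\E\|U\|+\Bigl(\int(1+\|t\|)^{2s}|\varphi(t)|^2\,dt\Bigr)^{1/2}\Bigr).
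\]
\end{lemma}

\emph{Equivalence of (ii) and (iii).}
Let $\varphi_n$ be the characteristic function of $X_1+\cdots+X_n$ given $\etaVec_n$. By independence of the states,
\[
 \E|\varphi_n(t)|^2=\psi(\Sigma^{-1/2}t)^n .
\]
Under (ii), inequality \eqref{eq:tv} gives $\psi(\Sigma^{-1/2}t)^m\le\mathcal I_m/(m\|t\|^2)$, which is (iii) with $\varepsilon=2/m$. Under (iii), choose $n$ with $n\varepsilon>2s+d$. Then $\E\int(1+\|t\|)^{2s}|\varphi_n(t)|^2\,dt<\infty$. Applying Lemma~\ref{lem:fourier} conditionally and taking expectations gives $\mathcal I_n<\infty$.

\emph{Proof that (ii) implies (iv).}
Let $n\ge2m$ and $N=\lfloor n/m\rfloor$. By \eqref{eq:UI}, $\mathcal I_n<\infty$. Take $A=2\E F_0$. The variables $F_0,F_m,\ldots,F_{(N-1)m}$ are independent, and each is at most $A$ with probability at least $1/2$. Let $\mathcal G_n$ be the event that at least $N/4$ of them are at most $A$. Hoeffding's inequality gives $\P(\mathcal G_n^c)\le e^{-N/8}$.

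For large $n$, Lemma~\ref{lem:blocks} applies on $\mathcal G_n$ with $\theta=1/(8m)$. Using Theorem~\ref{thm:array}(a) on $\mathcal G_n$ and \eqref{eq:crude} on its complement, we get
\begin{equation}\label{eq:master}
 \mathcal J_n\le c\bigl(\Theta_1(\|D_n\|)+L_{2,n}\bigr)+\ind_{\mathcal G_n^c}\tr\Jmat_n .
\end{equation}
By \eqref{eq:stam}, $\tr\Jmat_n\le n\min\{F_0,F_m\}\le n\sqrt{F_0F_m}$. Independence of $F_0$ and $F_m$ and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:bad}
 \E[\ind_{\mathcal G_n^c}\tr\Jmat_n]\le n\,e^{-N/16}\,\E F_0=o(1/n).
\end{equation}
This is $o(\beta_n)$, since $\beta_n\ge\beta_1/n$.

To handle $D_n$, split
\[
 C_i=\E[X_iX_i^\T\ind_{\{\|X_i\|^2\le n\}}\mid\eta_i]
    +\E[X_iX_i^\T\ind_{\{\|X_i\|^2>n\}}\mid\eta_i].
\]
Center and average the two parts separately, so that $D_n=D_n'+D_n''$. Then
\[
 \E\|D_n'\|^2\le\frac1n\E\bigl[\|X_1\|^4\ind_{\{\|X_1\|^2\le n\}}\bigr],\qquad
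 \E\|D_n''\|\le2\E\bigl[\|X_1\|^2\ind_{\{\|X_1\|^2>n\}}\bigr].
\]
By \eqref{eq:theta}, $\E\Theta_1(\|D_n\|)\le4(\E\|D_n'\|^2+\E\|D_n''\|)\le8\beta_n$. Taking expectations in \eqref{eq:master} and using \eqref{eq:meanR} proves (iv).

Finally, (iv) implies (i) because $\beta_n\to0$, and (i) implies (ii). \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

For (a), use the proof of Theorem~\ref{thm:ergodic}(a). Almost surely, $V_n\to\Id$, and the family $Y_i=V_n^{-1/2}X_i/\sqrt n$, $i\le n$, is conditionally $2B$-regular for all large $n$. Its sum has conditional covariance $\Id$. By the ergodic theorem, its conditional moments satisfy
\[
 nL_4=O(1),\qquad \sqrt n\,\kappa\longrightarrow\kappa_*\qquad\text{almost surely}.
\]
Theorem~\ref{thm:array}(b) gives $n(V_n^{1/2}\Jmat_nV_n^{1/2}-\Id)\to\frac12M(\kappa_*)$. Multiplying on both sides by $V_n^{-1/2}$ proves (a).

For (b), note that $\E\|C_1\|^2\le\E\|X_1\|^4<\infty$. By the central limit theorem, $n\|D_n\|^2$ converges in law, and its mean equals that of the limit. It is therefore uniformly integrable. So is $nL_{2,n}$, which is at most $n^{-1}\sum_{i\le n}\E[\|X_i\|^4\mid\eta_i]$. By \eqref{eq:master} and \eqref{eq:bad}, the variables $n\|\Rmat_n\|\le n\mathcal J_n$, for large $n$, are uniformly integrable as well.

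Since $V_n^{-1}-2\Id+V_n=D_nV_n^{-1}D_n$, identity \eqref{eq:R} gives
\[
 n\Rmat_n-nD_n^2=n(\Jmat_n-V_n^{-1})+nD_n(V_n^{-1}-\Id)D_n .
\]
The right side tends to $\frac12M(\kappa_*)$ in probability, by (a) and the tightness of $\sqrt nD_n$. The left side is uniformly integrable, so the expectations converge too. It remains to use $n\E D_n^2=\E(C_1-\Id)^2$ and \eqref{eq:meanR}. \qed

\subsection{A lower bound and the log-concave case}

\begin{lemma}[Cost of a random covariance]\label{lem:lower}
For independent states, every $n\ge2$, and every unit vector $u$,
\[
 \mathcal I_n-d\ge\tfrac12\E\Theta_n(|u^\T C_1u-1|).
\]
\end{lemma}

\begin{proof}
We may assume $\mathcal I_n<\infty$. The variables $\zeta_i=(u^\T C_iu-1)/n$ are i.i.d., centered, and at least $-1/2$. By \eqref{eq:meanR}, the Cram\'er--Rao inequality, and the inequality $z^n-1\ge n(z-1)$ for $z\ge0$,
\begin{align*}
 \mathcal I_n-d&\ge\E\frac1{u^\T V_nu}-1
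 =\int_0^\infty e^{-t}\bigl((\E e^{-t\zeta_1})^n-1\bigr)\,dt\\
 &\ge n\Bigl(\E\frac1{1+\zeta_1}-1\Bigr)
 =n\E\frac{\zeta_1^2}{1+\zeta_1}\ge\frac n2\E\Theta_1(|\zeta_1|).
\end{align*}
The claim follows because $n\Theta_1(w/n)=\Theta_n(w)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lc}]
We use three standard facts \cite[Section 5]{LV}. Marginals of a log-concave density are log-concave. A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$; being unimodal, it then has total variation at most $2/\sigma$. Finally, a log-concave vector $U$ satisfies $\E\|U\|^4\le c(\E\|U\|^2)^2$.

Let $\varphi_1$ be the characteristic function of $X_1$ given $\eta_1$. The first two facts give the upper bound in
\begin{equation}\label{eq:lcchar}
 1-t^\T C_1t\le|\varphi_1(t)|^2\le\min\Bigl\{1,\frac4{t^\T C_1t}\Bigr\}.
\end{equation}
The lower bound follows from $\cos z\ge1-z^2/2$, applied to the difference of two conditionally independent copies of $t\cdot X_1$.

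(a) Each $C_i$ is almost surely positive definite. By \eqref{eq:lcchar}, $|\varphi_n(t)|=O(\|t\|^{-n})$ for almost every state sequence. Lemma~\ref{lem:fourier} gives \eqref{eq:positive} for large $m$, and Theorem~\ref{thm:ergodic}(a) applies.

(b) If \eqref{eq:negative} holds, we may take $\varepsilon\le1$. Then $|\varphi_1(t)|^2\le(4/t^\T C_1t)^\varepsilon$, and condition (iii) of Theorem~\ref{thm:main} follows. Conversely, (iii) and \eqref{eq:lcchar} give
\[
 \P(u^\T C_1u\le r)\le2\E\bigl|\varphi_1(u/\sqrt{2r})\bigr|^2\le cr^{\varepsilon/2},
 \qquad r>0,\quad\|u\|=1 .
\]
Hence \eqref{eq:negative} holds with any positive exponent below $\varepsilon/2$.

(c) The fourth-moment bound, applied conditionally, gives $\beta_n\le c\,\E\Theta_n(\tr C_1)$. Since $\tr C_1\le d+\sum_j|(C_1)_{jj}-1|$, inequality \eqref{eq:theta} and Lemma~\ref{lem:lower} give
\[
 \E\Theta_n(\tr C_1)\le c\bigl(n^{-1}+\mathcal I_n-d\bigr).
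\]
For some unit vector $u$, the variable $u^\T C_1u$ is not almost surely $1$. Lemma~\ref{lem:lower} and $\Theta_n\ge\Theta_1/n$ then give $n^{-1}\le c(\mathcal I_n-d)$. Theorem~\ref{thm:main}(iv) closes the chain of inequalities.
\end{proof}

\section{Information-theoretic consequences}\label{sec:channels}

Ye and Yao \cite[Section V]{YY} regard $S_n=\Sigma^{1/2}W_n$ as additive noise whose states are known to the receiver. Their two channel limits now hold without log-concavity, and with rates when the states are independent. Let $U$ be a centered input with finite support and covariance $Q$, and let $G_Q\sim N(0,Q)$. Both are independent of the noise and the states. Writing $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information and $\KL$ for relative entropy, set
\begin{align*}
 \mathcal D_n&=\E\KL\bigl(P_{S_n\mid\etaVec_n}\,\big\|\,N(0,\Sigma)\bigr),\\
 \Delta_n(Q)&=I(G_Q;G_Q+S_n\mid\etaVec_n)-\tfrac12\log\det(\Id+\Sigma^{-1}Q),\\
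 R_{n,U}(\rho)&=I(U;\sqrt\rho\,U+S_n\mid\etaVec_n).
\end{align*}

\begin{corollary}[Channel limits and rates]
Let the states be stationary and ergodic, and suppose $\mathcal I_m<\infty$ for some $m$. For $n\ge m$ and every $Q\succeq0$,
\[
 0\le\Delta_n(Q)\le\mathcal D_n\le\tfrac12(\mathcal I_n-d)\longrightarrow0 .
\]
Moreover, $R_{n,U}'(0+)\to\frac12\tr(Q\Sigma^{-1})$. For independent states, both errors are $O(\beta_n)$. For independent states with $\E\|X_1\|^4<\infty$,
\[
 R_{n,U}'(0+)=\frac12\tr(Q\Sigma^{-1})
 +\frac1{2n}\tr\bigl(Q\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\bigr)+o(1/n).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:UI}, $\mathcal I_n<\infty$ for $n\ge m$. The Gaussian logarithmic Sobolev inequality \cite{Gross} and \eqref{eq:meanR} give $\mathcal D_n\le\frac12(\mathcal I_n-d)$. As in \cite[Proposition V.2]{YY}, expanding the entropies gives
\[
 \Delta_n(Q)=\mathcal D_n-\E\KL\bigl(P_{S_n+G_Q\mid\etaVec_n}\,\big\|\,N(0,\Sigma+Q)\bigr),
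\]
and the last expectation lies in $[0,\mathcal D_n]$ by data processing.

By \cite[Lemma V.1]{YY}, whose only hypothesis on the noise is finite averaged conditional Fisher information,
\[
 R_{n,U}'(0+)=\tfrac12\tr\bigl(Q\,\E\Jmat(S_n\mid\etaVec_n)\bigr).
\]
Since $\Jmat(S_n\mid\etaVec_n)=\Sigma^{-1/2}\Jmat_n\Sigma^{-1/2}$, the claims follow from Theorems~\ref{thm:main}--\ref{thm:rate}.
\end{proof}

\appendices

\section{Weighted Sobolev estimates}\label{app:analytic}

Write $\wt x=1+\|x\|$. For integers $k,a\ge0$ and a scalar-, vector-, or matrix-valued function $f$, define
\[
 \|f\|_{k,a}=\sum_{|\alpha|\le k}\int\wt x^a\|\partial^\alpha f(x)\|\,dx,\qquad
 f^\#(x)=\sup_{\|y-x\|\le1}\bigl(\|f(y)\|+\|\nabla f(y)\|\bigr).
\]
Since $\wt{x+y}\le\wt x\wt y$,
\begin{equation}\label{eq:shift}
 \|f(\cdot-y)\|_{k,a}\le\wt y^a\|f\|_{k,a}.
\end{equation}
On a cube, $W^{d,1}$ embeds in the bounded continuous functions \cite[Theorem 4.12]{AF}. Thus $\|f\|_{d+j,0}<\infty$ implies that $f$ has a $C^j$ version, which we always use. Applying the embedding on the cubes $x+[-2,2]^d$ and integrating in $x$ gives
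\begin{equation}\label{eq:sharp}
 \sup f^\#+\int\wt x^af^\#(x)\,dx\le c(d,a)\|f\|_{d+1,a}.
\end{equation}

\begin{lemma}[Glaeser's inequality with a tilt]\label{lem:glaeser}
Let $p\ge0$ and $\Psi$ belong to $C^2(\R^d)$. Put $r=\nabla p+p\nabla\Psi$ and $\Lambda(x)=1+\sup_{\|y-x\|\le1}\|\nabla\Psi(y)\|$. Then
\[
 \|r(x)\|^2\le6\,p(x)\Lambda(x)r^\#(x),\qquad x\in\R^d .
\]
\end{lemma}

\begin{proof}
Fix $x$ with $r(x)\ne0$, and let $f(y)=p(y)e^{\Psi(y)-\Psi(x)}\ge0$. Then $\nabla f(y)=e^{\Psi(y)-\Psi(x)}r(y)$. On the ball of radius $1/\Lambda(x)$ about $x$, the exponential factor is less than $3$. Differentiating once more shows that $\|\nabla^2f\|\le H:=3\Lambda(x)r^\#(x)$ on this ball. The point $x-r(x)/H$ lies in the ball, so Taylor's formula gives
\[
 0\le f\bigl(x-r(x)/H\bigr)\le p(x)-\frac{\|r(x)\|^2}{2H}.\qedhere
\]
\end{proof}

\begin{lemma}[Trading derivatives for weights]\label{lem:interp}
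Let $k\ge1$, $a\ge0$, and $s=k(a+d+2)$. Then
\[
 \|f\|_{k,a}\le c(d,k,a)\bigl(\|f\|_{0,a+1}+\min\{\|f\|_{s,0},\|f\|_{H^s}\}\bigr).
\]
\end{lemma}

\begin{proof}
For $z\in\mathbb Z^d$, let $Q_z=z+(0,1)^d$. The interpolation inequality for intermediate derivatives \cite[Theorem 5.2]{AF} states that, for $0<h\le1$,
\[
 \|f\|_{W^{k,1}(Q_z)}\le c\bigl(h^{-k}\|f\|_{L^1(Q_z)}+h^{s-k}\|f\|_{W^{s,1}(Q_z)}\bigr).
\]
Take $h=\wt z^{-1/k}$ and multiply by $\wt z^a$. The right side becomes
\[
 c\bigl(\wt z^{a+1}\|f\|_{L^1(Q_z)}+\wt z^{-d-1}\|f\|_{W^{s,1}(Q_z)}\bigr).
\]
The last norm is at most $c\min\{\|f\|_{s,0},\|f\|_{H^s}\}$. Summing over $z$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Assume that the right side is finite. By Plancherel's theorem, $U$ has a density $p\in H^s$. Lemma~\ref{lem:interp}, with $k=d+2$ and $a=0$, bounds $\|p\|_{d+2,0}$ by the asserted right side. In particular, $p\in C^2$. Lemma~\ref{lem:glaeser} with $\Psi=0$ and \eqref{eq:sharp} give
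\[
 \int\frac{\|\nabla p\|^2}p\le6\int(\nabla p)^\#\le c\|p\|_{d+2,0}.
\]
Letting $\epsilon\downarrow0$ in $\sqrt{p+\epsilon}-\sqrt\epsilon$ shows that $\sqrt p\in H^1$, so the left side equals $I(U)$.
\end{proof}

\section{Proof of the Lindeberg-type bound}\label{app:array}

This appendix proves Theorem~\ref{thm:array}. All constants depend only on $d$ and $B$. Let $q\in\{2,4\}$, let $p$ be the density of $W$, and put
\begin{gather*}
 a=q-1,\qquad D=V-\Id,\qquad\delta=(\|D\|^2+L_q)^{1/2}>0,\\
 \bar Y_i=Y_i\ind_{\{\|Y_i\|\le1\}},\qquad
 \bar\kappa=\sum_i\E\bar Y_i^{\otimes3},\qquad g=\nabla p+xp .
\end{gather*}
Then $\Rmat(W)=\int gg^\T/p$. If $\delta\le1$, then $\tr V\le2d$, and the Cauchy--Schwarz inequality gives
\[
 \|\bar\kappa\|\le\sum_i\E\|\bar Y_i\|^3\le(L_q\tr V)^{1/2}\le c\delta .
\]

\subsection{An approximate differential equation for the density}

\begin{lemma}\label{lem:stein}
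If $\delta\le1$, then $\|p\|_{d+7,a}\le c$ and
\[
 g=g_0+g_1,\qquad g_0=-D\nabla p+\tfrac12\bar\kappa[\nabla^2p],\qquad
 \|g_1\|_{d+3,a}\le c\delta^2 .
\]
In particular, $\|g\|_{d+3,a}\le c\delta$.
\end{lemma}

\begin{proof}
Removing $Y_i$ leaves at least $\ell-1$ of the sets $A_j$ intact. Hence $W-Y_i$ has a density $p_i$, which is the convolution of a probability measure with $\ell-1$ densities of Fisher information at most $B$. Placing at most one derivative on each of these densities and using \eqref{eq:tv}, we get $\|p_i\|_{\ell-1,0}\le c$. Also $\|p_i\|_{0,q}\le c$, because $\E\|W-Y_i\|^2\le\tr V$ and, when $q=4$, $\E\|W-Y_i\|^4\le3(\tr V)^2+L_4$. The same bounds hold for $p$. Since $(d+7)(a+d+2)\le\ell-1$, Lemma~\ref{lem:interp} gives
\begin{equation}\label{eq:smooth}
 \|p\|_{d+7,a}+\max_i\|p_i\|_{d+7,a}\le c .
\end{equation}

Set $h_{i,y}=p_i(\cdot-y)-p_i+y\cdot\nabla p_i$. For $\|y\|\le1$, Taylor's formula with integral remainder, \eqref{eq:shift}, and \eqref{eq:smooth} give
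\begin{equation}\label{eq:small}
 \|h_{i,y}\|_{d+5,a}\le c\|y\|^2,\qquad
 \bigl\|h_{i,y}-\tfrac12(y\cdot\nabla)^2p_i\bigr\|_{d+3,a}\le c\|y\|^3 .
\end{equation}
For $\|y\|>1$, we bound the three terms of $h_{i,y}$ separately. Since $a\ge1$,
\begin{equation}\label{eq:large}
 \|h_{i,y}\|_{d+5,a}\le c\|y\|^a .
\end{equation}

Let $\lambda_i=\E\min\{\|Y_i\|^q,\|Y_i\|^4\}\le1$. Splitting at $\|Y_i\|=1$ gives
\begin{equation}\label{eq:moments}
 \E\|\bar Y_i\|^3\le\E\|Y_i\|^2\le\sqrt{\lambda_i}+\lambda_i\le2\sqrt{\lambda_i}.
\end{equation}
Since $\E Y_i=0$, we have $p-p_i=\E h_{i,Y_i}$. By \eqref{eq:small}--\eqref{eq:moments},
\begin{equation}\label{eq:leave}
 \|p-p_i\|_{d+5,a}\le c\sqrt{\lambda_i}.
\end{equation}

Integrating against test functions verifies the identity
\[
 xp(x)=\sum_i\E[Y_i\,p_i(x-Y_i)] .
\]
Its $i$th term equals $-\Cov(Y_i)\nabla p_i+\E[Y_ih_{i,Y_i}]$. By \eqref{eq:small} and \eqref{eq:large}, this differs from
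\[
 -\Cov(Y_i)\nabla p_i+\tfrac12(\E\bar Y_i^{\otimes3})[\nabla^2p_i]
\]
by at most $c\lambda_i$ in the norm $\|\cdot\|_{d+3,a}$. By \eqref{eq:moments} and \eqref{eq:leave}, replacing $p_i$ with $p$ in this expression costs at most another $c\lambda_i$. Summing over $i$ gives
\[
 xp=-V\nabla p+\tfrac12\bar\kappa[\nabla^2p]+g_1,\qquad\|g_1\|_{d+3,a}\le cL_q .
\]
Adding $\nabla p$ to both sides completes the proof.
\end{proof}

Still assuming $\delta\le1$, define
\[
 P(x)=\frac12x^\T Dx+\frac16\sum_{i,j,k}\bar\kappa_{ijk}x_ix_jx_k-\frac12\sum_{i,j}\bar\kappa_{ijj}x_i,
 \qquad r=g-p\nabla P .
\]
Then $\nabla P=Dx+\frac12\bar\kappa[xx^\T-\Id]$, so $\|\nabla P\|\le c\delta\wt x^2$. From $\nabla p=g-xp$ we obtain
\[
 \nabla^2p=(xx^\T-\Id)p+\nabla g-gx^\T,
\]
where the $(j,k)$ entry of $\nabla g$ is the $j$th derivative of the $k$th component of $g$. Substituting both formulas into $g_0$ yields
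\begin{equation}\label{eq:r}
 r=-Dg+\tfrac12\bar\kappa[\nabla g-gx^\T]+g_1 .
\end{equation}
Lemma~\ref{lem:glaeser}, applied with $\Psi=\|x\|^2/2$ and with $\Psi=\|x\|^2/2-P$, gives
\begin{equation}\label{eq:two}
 \frac{\|g\|^2}p\le c\wt xg^\#,\qquad
 \frac{\|r\|^2}p\le c\bigl(\wt x+\delta\wt x^2\bigr)r^\# .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:array}(a)}

Take $q=2$, so $a=1$. If $\delta>1$, then $\Theta_1(\|D\|)+L_2\ge1$, and the claim follows from \eqref{eq:crude} and $I(W)\le B$. Suppose $\delta\le1$. We must show that $\int\|g\|^2/p\le c\delta^2$.

By Lemma~\ref{lem:stein}, $xp=g-\nabla p$ satisfies $\|xp\|_{d+3,1}\le c$. The product rule then gives $\|p\|_{d+3,2}\le c$, and hence $\|g_0\|_{d+1,2}\le c\delta$. Define
\[
 \Phi=\delta(\nabla g)^\#+\delta\wt xg_0^\#+g_1^\# .
\]
By \eqref{eq:sharp},
\[
 \int\wt x\Phi\le c\bigl(\delta\|g\|_{d+2,1}+\delta\|g_0\|_{d+1,2}+\|g_1\|_{d+1,1}\bigr)\le c\delta^2 .
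\]

For $\|x\|>1/\delta$, we have $g^\#\le g_0^\#+g_1^\#\le\Phi$. The first bound in \eqref{eq:two} gives $\|g\|^2/p\le c\wt x\Phi$ there.

For $\|x\|\le1/\delta$, we have $\delta\wt x\le2$, and \eqref{eq:r} gives
\[
 r^\#\le c\delta(\nabla g)^\#+c\delta\wt x(g_0^\#+g_1^\#)+g_1^\#\le c\Phi .
\]
Since $g=r+p\nabla P$, the second bound in \eqref{eq:two} gives $\|g\|^2/p\le c\wt x\Phi+c\delta^2\wt x^4p$ there. Combining the two regions,
\begin{equation}\label{eq:almost}
 \mathcal J(W)\le c\delta^2\bigl(1+\E[\|W\|^4\ind_{\{\|W\|\le1/\delta\}}]\bigr).
\end{equation}

Write $W=W'+W''$ with $W'=\sum_i(\bar Y_i-\E\bar Y_i)$. By independence, $\E\|W'\|^4\le3(\tr V)^2+16L_2\le c$ and $\E\|W''\|^2\le L_2\le\delta^2$. At least one of $\|W'\|$ and $\|W''\|$ is at least $\|W\|/2$, so
\[
 \|W\|^4\ind_{\{\|W\|\le1/\delta\}}\le16\|W'\|^4+4\delta^{-2}\|W''\|^2 .
\]
The expectation in \eqref{eq:almost} is therefore at most $c$. \qed

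\subsection{Proof of Theorem~\ref{thm:array}(b)}

Take $q=4$, so $a=3$, $D=0$, and $\delta^2=L_4$. We may assume that $\delta$ is as small as required in terms of $d$ and $B$. By \eqref{eq:r} and Lemma~\ref{lem:stein},
\begin{equation}\label{eq:rnorm}
 \|r\|_{d+1,2}\le c\delta\|g\|_{d+2,3}+\|g_1\|_{d+1,2}\le c\delta^2 .
\end{equation}
Let $\tau=\sqrt{\log(1/\delta)}\le1/\delta$. For $\|x\|>\tau$, we have $\wt x+\delta\wt x^2\le2\wt x^2/\tau$. Thus \eqref{eq:two}, \eqref{eq:sharp}, and \eqref{eq:rnorm} give
\begin{equation}\label{eq:outer}
 \int_{\|x\|>\tau}\frac{\|r\|^2}p\le\frac{c\delta^2}\tau .
\end{equation}

On the ball $\|x\|\le\tau$, the standard Gaussian density satisfies $\phi\ge(2\pi)^{-d/2}\sqrt\delta$. We have $\nabla(p/\phi)=g/\phi$, and $\sup\|g\|\le c\delta$ by \eqref{eq:sharp}. The oscillation of $p/\phi$ on the ball is therefore at most $c\tau\sqrt\delta\le1/4$. By Chebyshev's inequality, $\P(\|W\|\le\tau)\ge1/2$, so $p/\phi\ge1/2$ at some point of the ball. Hence $p\ge\phi/4$ throughout the ball, and
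\begin{equation}\label{eq:inner}
 \int_{\|x\|\le\tau}\frac{\|r\|^2}p\le\frac c{\sqrt\delta}\,\sup\|r\|\int\|r\|\le c\delta^{7/2}.
\end{equation}

Both $g$ and $r$ vanish on $\{p=0\}$, since $p$ is nonnegative and differentiable. Substituting $g=p\nabla P+r$ into \eqref{eq:R} gives
\[
 \Jmat(W)-\Id=\int\nabla P\,\nabla P^\T p
 +\int\bigl(r\nabla P^\T+\nabla P\,r^\T\bigr)+\int\frac{rr^\T}p .
\]
The last integral has norm at most $c\delta^2/\tau$, by \eqref{eq:outer} and \eqref{eq:inner}. The middle integral has norm at most $c\delta\|r\|_{0,2}\le c\delta^3$.

The entries of $\nabla P\,\nabla P^\T$ are polynomials of degree at most four with coefficients $O(\delta^2)$. The vector $W$ has mean zero and covariance $\Id$. Its third cumulant tensor is $\kappa$, where $\|\kappa-\bar\kappa\|\le L_4$, and its fourth cumulants are $O(L_4)$. Its moments of order at most four thus differ by $O(\delta)$ from those of $G\sim N(0,\Id)$. Up to $O(\delta^3)$, the first integral therefore equals
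\[
 \tfrac14\E\Bigl[\bar\kappa[GG^\T-\Id]\;\bar\kappa[GG^\T-\Id]^\T\Bigr]
 =\tfrac12M(\bar\kappa)=\tfrac12M(\kappa)+O(\delta^3).
\]
Here we used $\Cov(G^\T AG,G^\T A'G)=2\tr(AA')$ for symmetric $A$ and $A'$. The total error is at most $c\delta^2/\tau$, which is the asserted bound. \qed

\end{document}
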